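# Exact LP Relaxations without Total Unimodularity: A Dichotomy for Constrained Minimum Input Selections for Structural Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the choice of input links, from a prescribed set, that make a structured system structurally controllable. The aim is to minimize their number, their cost, or their cost under a cardinality bound. Zhang, Xia and Zhan solved these problems by linear programming (LP) when no input of a source strongly connected component (SCC) acts outside that component. We show that the same LPs are exact on larger classes, where total unimodularity can fail. To each structurally nonsingular source SCC we attach a matrix of link costs. For every system, the additive integrality gap of the minimum cost LP is at most the sum of the distances of these matrices from the form $\alpha_u+\beta_t$. In particular, the first two problems are strongly polynomially solvable, for arbitrary input patterns, if each source SCC is structurally singular or fully indecomposable. Our exactness condition, called separability, is the weakest that can be imposed on individual source SCCs: copies of any one component that violates it yield both an integrality gap and NP-hardness. For the cardinality-bounded problem we determine, in the same sense, when its LP is exact.

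## I. Introduction

A basic design question for a networked system is where to connect its inputs. When only the zero pattern of the system is known, the usual requirement is structural controllability [1], [2]. For dedicated inputs, each of which acts on one state, the sparsest and the cheapest selections can be found in polynomial time [3]–[5].

Less is known when inputs may act on several states and every available link has its own cost. Dey, Balachandran and Chatterjee [6] solved the minimum cost problem when the state bipartite graph has a perfect matching, and when the state digraph is strongly connected or a rooted tree. They gave a 2-approximation in general and left NP-hardness open [6, Sec. 4.3]. Zhang, Xia and Zhan [7] formulated three such problems as integer programs. They proved total unimodularity (TU), and hence strongly polynomial solvability, under the *source-SCC grouped input constraint*: an input with a link into a source SCC has no link elsewhere.

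Two neighbouring problems are known to be NP-hard. In one, state links are selected as well [8]. In the other, one pays for whole inputs rather than links [9]. The restricted TU conditions of [10] concern the latter problem.

This paper keeps the LPs of [7] and makes three contributions.

1. We bound the integrality gap of the minimum cost LP for every system, by a strongly polynomial rounding (Theorem 1). The bound is zero when all source SCCs are *separable*. This class contains the class of [7] and the three classes of [6]. It also contains all systems whose source SCCs have a self-loop at every state, with no restriction on inputs or costs.
2. We prove that the cardinality-bounded LP is exact when all source SCCs are *flat* (Theorem 2). This condition is stronger than separability and weaker than the grouped input constraint.
3. We prove that neither condition can be weakened as a condition on individual source SCCs (Theorem 3). For the first two problems this gives a dichotomy between strongly polynomial solvability and NP-hardness, which answers the question of [6].

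The proofs use alternating paths as in Dulmage–Mendelsohn theory [11] and an iteration in the spirit of iterative rounding [12]. The hardness proof borrows the truth-setting cycles of the classical reduction to three-dimensional matching [13].

Section II states the problems, and Section III recalls the LPs. Section IV proves the exactness results, and Section V their converses. Section VI gives an example, and Section VII concludes.

**Notations and terminologies.** We write $a^+=\max\{a,0\}$ and $y(S)=\sum_{e\in S}y_e$. The symbol $\triangle$ denotes symmetric difference. A matching is identified with its incidence vector. The *degree* of a vertex under $y$ is the sum of $y$ over its edges. We put $a+\infty=\infty$.

## II. Problem formulations

Consider $\dot x=\tilde Ax+\tilde Bu$, with zero patterns $A\in\{0,*\}^{n\times n}$ and $B\in\{0,*\}^{n\times m}$. The pair $(A,B)$ is *structurally controllable* if some realization of it is controllable. Each $*$ entry of $B$ is an *input link* $e$ with a cost $w_e$. The following is assumed of every system.

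**Assumption 1.** $(A,B)$ is structurally controllable, and the costs are nonnegative rationals.

A set $L$ of links is *feasible* if the system remains structurally controllable when all other links are removed. For a given integer $k$, the problems are

$$
\begin{aligned}
\mathcal P_1:&\quad \min\{|L| : L\text{ feasible}\},\\
\mathcal P_2:&\quad \min\{w(L) : L\text{ feasible}\},\\
\mathcal P_3:&\quad \min\{w(L) : L\text{ feasible},\ |L|\le k\}.
\end{aligned}
$$

Thus $\mathcal P_1$ is $\mathcal P_2$ with unit costs.

## III. Preliminaries

The state digraph has vertex set $X=\{x_1,\dots,x_n\}$ and an edge $x_j\to x_i$ whenever $A_{ij}=*$. Its *source SCCs* $X_1,\dots,X_r$ are the SCCs that no edge enters from outside.

The bipartite graph $\mathcal B(A,B)$ has a left vertex $x^L$ and a right vertex $x^R$ for every state $x$. The inputs are further right vertices. Its edges are the *state edges* $(x_j^R,x_i^L)$ with $A_{ij}=*$ and the links $(u_j,x_i^L)$ with $B_{ij}=*$. We also write a link as $(u_j,x_i)$. Deleting the inputs gives $\mathcal B(A)$. A matching is *full* if it covers all left vertices.

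Let $E_{UX}$ be the set of all links and $E_i$ the set of links into $X_i$. Put $w_i^{\min}=\min_{e\in E_i}w_e$.

**Lemma 1** ([1], [2]). A link set $L$ is feasible if and only if it meets every $E_i$ and contains all links of some full matching.

Let $\mathcal Q$ be the set of nonnegative edge vectors with degree $1$ at each left vertex and degree at most $1$ at each right vertex. Define

$$
F(y)=\sum_{e\in E_{UX}}w_ey_e+\sum_{i=1}^r w_i^{\min}\,(1-y(E_i))^+,\qquad
N(y)=y(E_{UX})+\sum_{i=1}^r(1-y(E_i))^+ .
$$

Both functions are convex. They depend only on the link coordinates and are nondecreasing in each of them, because $w_e\ge w_i^{\min}$ on $E_i$. The relaxations of [7] are

$$
\mathcal P_1^{\rm LP}:\ \min_{y\in\mathcal Q}N(y),\qquad
\mathcal P_2^{\rm LP}:\ \min_{y\in\mathcal Q}F(y),\qquad
\mathcal P_3^{\rm LP}:\ \min_{y\in\mathcal Q,\ N(y)\le k}F(y).
$$

In [7], the term $(1-y(E_i))^+$ is written as $1-z_i$, with $0\le z_i\le1$ and $z_i\le y(E_i)$. This gives equivalent LPs whose constraint matrices have entries $0,\pm1$.

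If a feasible $L$ contains the links of a full matching $y$, then $F(y)\le w(L)$ and $N(y)\le|L|$. Conversely, take the links of a full matching $y$ and add a cheapest link of each missed $E_i$. This set is feasible, with cost $F(y)$ and size $N(y)$. We call $\mathcal P_j^{\rm LP}$ *exact* if its optimum equals that of $\mathcal P_j$, where an infeasible problem has optimum $\infty$. A feasible relaxation is thus exact precisely when it has an integral optimal solution.

We use three standard facts.

- Network flow polytopes with integral bounds and demands are integral. In particular, $\mathcal Q$ is the convex hull of the full matchings [14].
- A nonnegative flow decomposes, in strongly polynomial time, into cycles and simple paths from vertices of net supply to vertices of net demand. The weights can be taken integral if the flow is integral [14].
- An LP whose constraint matrix has entries $0,\pm1$ is solvable in strongly polynomial time, for any rational objective and right-hand side [15]. Over a nonempty polytope, an optimal vertex can be returned.

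## IV. LP relaxations and separability

### A. Separability

Call a source SCC $X_i$ *nonsingular* if $\mathcal B(A)$ has a perfect matching $M_i$ between $X_i^R$ and $X_i^L$, and *singular* otherwise. All state edges at $X_i^L$ come from $X_i^R$. Hence every full matching contains a link into each singular source SCC.

Let $X_i$ be nonsingular, and fix $M_i$. The *local edges* of $X_i$ are those with an end in $X_i^L\cup X_i^R$. They are the links in $E_i$, the state edges inside $X_i$, and the *exit edges* $(x^R,t^L)$ with $x\in X_i$ and $t\notin X_i$. Such a state $t$ lies in no source SCC.

Orient $M_i$ from left to right, and all other local edges from right to left. A *route to $t$* is a simple directed path that starts with a link and ends with an exit edge at $t^L$. We say that its first link *feeds* $t$. If $\pi$ is a route, or a union of vertex-disjoint routes, then $M_i\triangle\pi$ is a matching. It covers exactly $X_i^L\cup X_i^R$ and the ends of the routes.

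**Lemma 2.** Let $y\ge0$ be a vector on the local edges, with degree $1$ on $X_i^L$ and at most $1$ on $X_i^R$. There are numbers $f(e,t)\ge0$, positive only if $e\in E_i$ feeds $t$, such that

$$
\sum_t f(e,t)\le y_e,\qquad \sum_e f(e,t)=y(\text{exit edges of }X_i\text{ at }t^L).
$$

If $\Delta y$ is integral for a positive integer $\Delta$, then $\Delta f$ can be chosen integral. In particular, a full matching assigns distinct feeding links of its own to the states that it matches by exit edges of $X_i$.

*Proof.* Put flow $1-y_e$ on each $e\in M_i$ and flow $y_e$ on every other local edge. Flow is conserved on $X_i^L$, and inflow is at least outflow on $X_i^R$. So only inputs have net supply. Decompose the flow, and let $f(e,t)$ be the weight of the paths that start with $e$ and end at $t^L$. For integrality, decompose $\Delta$ times the flow. ∎

Applying Lemma 2 to $M_i\triangle\pi$, with another perfect matching in the role of $M_i$, shows that feeding does not depend on the choice of $M_i$.

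An input with a link into $X_i$ is *private* if all its links enter $X_i$, and *shared* otherwise. Let $S_i$ be the set of shared inputs. A state $t\notin X_i$ is an *outlet* if it receives an edge from $X_i$ and some maximum matching of $\mathcal B(A)$ misses $t^L$. Let $T_i$ be the set of outlets.

**Definition 1 (Feeding matrix).** For $t\in T_i$ and $u\in S_i\cup\{0\}$, put

$$
\Gamma_i(t,u)=\min\{w_e:\ e\in E_i\text{ feeds }t\text{ and leaves }u\text{ or a private input}\}.
$$

Column $0$ uses private inputs only, and $\min\emptyset=\infty$. The *defect* $\delta_i$ is the least $\delta\ge0$ for which there are $\alpha_u,\beta_t\in\mathbb R\cup\{\infty\}$ with

$$
\alpha_u+\beta_t\le\Gamma_i(t,u)\le\alpha_u+\beta_t+\delta\quad\text{for all }t,u.\tag{1}
$$

If no finite $\delta$ works, then $\delta_i=\infty$.

**Definition 2 (Separable and flat SCCs).** Put $\varepsilon_i=\min\{\delta_i,w_i^{\min}\}$ if $X_i$ is nonsingular, and $\varepsilon_i=0$ otherwise. The source SCC $X_i$ is *separable* if $\varepsilon_i=0$. It is *flat* if it is singular or all columns of $\Gamma_i$ are equal.

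A flat SCC is separable. All these objects are computable in strongly polynomial time. Indeed, $\Gamma_i$ requires only matchings and graph searches. To find $\delta_i$, give the value $\infty$ to the rows and columns without finite entries, and remove them. If an infinite entry remains, then $\delta_i=\infty$. Otherwise (1) is an LP with coefficients $0,\pm1$.

### B. LP relaxations and strongly polynomial solvability

The next two theorems are proved in Section IV-C.

**Theorem 1.** Under Assumption 1, one can find in strongly polynomial time a feasible set $L$ with

$$
w(L)\le \operatorname{opt}(\mathcal P_2^{\rm LP})+\sum_{i=1}^r\varepsilon_i .
$$

In particular, if every source SCC is separable, then $\mathcal P_2^{\rm LP}$ is exact and $\mathcal P_2$ is strongly polynomially solvable. The same holds for $\mathcal P_1$, with separability evaluated at unit costs.

**Theorem 2.** Under Assumption 1, if every source SCC is flat, then $\mathcal P_3^{\rm LP}$ is exact for every integer $k$, and $\mathcal P_3$ is strongly polynomially solvable.

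A nonsingular $X_i$ is *fully indecomposable* if, for all $x,v\in X_i$, there is a perfect matching between $X_i^L\setminus\{x^L\}$ and $X_i^R\setminus\{v^R\}$. This holds if every state of $X_i$ has a self-loop: take the edges of a simple path from $x$ to $v$ and the self-loops off that path.

**Corollary 1.** The following hold for all costs.

1. A source SCC is flat if it is singular, has no shared input, or has no outlet.
2. A nonsingular source SCC is separable if all links that feed some outlet feed the same outlets. This is the case if it has only one outlet or is fully indecomposable.

*Proof.* In part 1, a nonsingular SCC has a feeding matrix with one column or no rows. In part 2, all rows with a finite entry are equal, so $\delta_i=0$.

Suppose $X_i$ is fully indecomposable. Take any link $(u,x^L)$ and any exit edge $(v^R,t^L)$, and add a perfect matching between $X_i^L\setminus\{x^L\}$ and $X_i^R\setminus\{v^R\}$. Lemma 2 shows that the link feeds $t$. ∎

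**Remark 1.** The grouped input constraint of [7] says that no source SCC has a shared input. There are no outlets if $\mathcal B(A)$ has a perfect matching or the state digraph is strongly connected, and the root of a tree is singular. So part 1 already covers these classes of [6], [7], for all three problems. Part 2 allows inputs to be shared arbitrarily.

**Remark 2.** Problems $\mathcal P_1$ and $\mathcal P_2$ remain strongly polynomial with a fixed number $q$ of non-separable source SCCs. For each of them, guess a link of an optimal solution that enters it, buy that link, and reset its cost to zero. This makes $\varepsilon_i=0$ and does not affect the other source SCCs. There are at most $|E_{UX}|^q$ guesses.

### C. Proof of Theorems 1 and 2

The idea is as follows. While $y(E_i)>1$, the nonlinear term of $X_i$ vanishes. Once $y(E_i)\le1$, we replace $X_i$ by a single state with a self-loop, and that term becomes the cost of the loop.

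Let $J$ be the set of indices of nonsingular source SCCs with $\delta_i\le w_i^{\min}$. Let $G_\emptyset$ be $\mathcal B(A,B)$ without those exit edges of each $X_i$, $i\in J$, that do not end at an outlet. Let $\mathcal Q_\emptyset$ consist of the vectors of $\mathcal Q$ supported on $G_\emptyset$.

**Lemma 3.** For every $y\in\mathcal Q$ there is $y'\in\mathcal Q_\emptyset$ with $y'\le y$ on all links. Hence $F(y')\le F(y)$ and $N(y')\le N(y)$.

*Proof.* By taking convex combinations, it suffices to treat a full matching. If its state edges are not a maximum matching of $\mathcal B(A)$, augment them in $\mathcal B(A)$. They then cover the same left vertices and one more, whose link we drop. Repeating this gives a full matching that uses only the original matching's links, and whose state edges form a maximum matching $M$ of $\mathcal B(A)$.

Suppose $M$ contains an exit edge of $X_i$ at $t^L$, where $i\in J$. Replace all edges of $M$ at $X_i^R$ by $M_i$. The result is a matching of $\mathcal B(A)$ that is no smaller and misses $t^L$. Thus $t\in T_i$. ∎

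*Contracted graphs.* For each $i\in J$ we fix some columns, numbers $\alpha_u,\beta_t$, and a column $\sigma(e)$ for each $e\in E_i$. The index $i$ is suppressed.

- For Theorem 1, use all columns and a solution of (1) with $\delta=\delta_i$. Let $\sigma(e)$ be the input of $e$ if it is shared, and $0$ otherwise.
- For Theorem 2, use only column $0$, with $\alpha_0=0$, $\beta_t=\Gamma_i(t,0)$ and $\sigma(e)=0$. In this case $J$ contains all nonsingular source SCCs.

In both cases, the following hold for $t\in T_i$.

**(a)** If $e$ feeds $t$, then $\alpha_{\sigma(e)}+\beta_t\le w_e$.

**(b)** If $\alpha_u+\beta_t<\infty$, then some link from $u$ or from a private input feeds $t$ and costs at most $\alpha_u+\beta_t+\varepsilon_i$.

For $C\subseteq J$, obtain $G_C$ from $G_\emptyset$ as follows. For each $i\in C$, delete $X_i^L\cup X_i^R$. Add a left vertex $h_i^L$ and right vertices $h_i^R$ and $o_i$, where $o_i$ represents column $0$. Add these edges, omitting those of infinite cost:

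- the *loop* $(h_i^R,h_i^L)$, of cost $w_i^{\min}$;
- $(u,h_i^L)$, of cost $\alpha_u$, for each column $u$ in use;
- $(h_i^R,t^L)$, of cost $\beta_t$, for each $t\in T_i$.

Surviving links keep their costs, and surviving state edges cost zero. Let $c_C$ be the resulting linear cost. Let $\nu_C(y)$ be $|C|$ plus the sum of $y$ over the surviving original links. Let $\mathcal Q_C$ consist of the nonnegative vectors with degree $1$ at all left vertices and all $h_i^R$, and degree at most $1$ elsewhere. Finally, put

$$
F_C(y)=c_C(y)+\sum_{i\in J\setminus C}w_i^{\min}(1-y(E_i))^+,\qquad
N_C(y)=\nu_C(y)+\sum_{i\in J\setminus C}(1-y(E_i))^+ .
$$

Then $F_\emptyset\le F$ and $N_\emptyset\le N$.

**Lemma 4 (Contraction).** Let $y\in\mathcal Q_C$ and $i\in J\setminus C$ satisfy $y(E_i)\le1$. Put $C'=C\cup\{i\}$. There is $y'\in\mathcal Q_{C'}$ with $F_{C'}(y')\le F_C(y)$ and $N_{C'}(y')=N_C(y)$.

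*Proof.* Take $f$ from Lemma 2. It vanishes unless $t\in T_i$, and its total $\varphi$ is at most $y(E_i)\le1$. Keep $y$ on the surviving edges, and set

$$
y'(u,h_i^L)=\sum_{e:\,\sigma(e)=u}\sum_t f(e,t),\qquad
y'(h_i^R,t^L)=\sum_e f(e,t),\qquad
y'(h_i^R,h_i^L)=1-\varphi .
$$

By (a), only edges of finite cost get positive values. The vertices $h_i^L$ and $h_i^R$ have degree $1$, and $o_i$ has degree at most $1$. Outlets keep their degrees, and the degrees of the original inputs do not grow. So $y'\in\mathcal Q_{C'}$.

By (a) and $w_e\ge w_i^{\min}$, the new edges cost at most

$$
w_i^{\min}+\sum_{e,t}f(e,t)(w_e-w_i^{\min})
\le w_i^{\min}+\sum_{e\in E_i}y_e(w_e-w_i^{\min}).
$$

The right side is the contribution of $X_i$ to $F_C(y)$. The contribution of $X_i$ to both $N_C(y)$ and $N_{C'}(y')$ is $1$. ∎

**Lemma 5 (Expansion).** Let $y^*\in\mathcal Q_C$ be integral, with $y^*(E_i)\ge1$ for all $i\in J\setminus C$. There is a feasible $L$ with $w(L)\le c_C(y^*)+\sum_i\varepsilon_i$. In the setting of Theorem 2, also $|L|=\nu_C(y^*)$.

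*Proof.* Start with the original edges used by $y^*$, and put their links into $L$. Consider each $i\in C$.

If $y^*$ uses the loop, add $M_i$ to the matching and a cheapest link of $E_i$ to $L$. Otherwise $y^*$ uses some $(u,h_i^L)$ and some $(h_i^R,t^L)$. Take the link given by (b) and a route $\pi$ from it to $t$. Add $M_i\triangle\pi$ to the matching and that link to $L$. No conflict arises: $u$ and $t^L$ were reserved by the two replaced edges, and the private inputs of $X_i$ are isolated in $G_C$.

We obtain a full matching of $\mathcal B(A,B)$ whose links lie in $L$. Each $i\in C$ contributes one link and at most $\varepsilon_i$ extra cost. The set $L$ meets $E_i$ for all $i\in J$ and for all singular $X_i$. For every other $i$, add a cheapest link of $E_i$, at cost $w_i^{\min}=\varepsilon_i$. There is no such $i$ in Theorem 2. Lemma 1 gives feasibility. ∎

**Proof of Theorem 1.** By Lemma 3, we can compute an optimal solution $y$ of $\mathcal P_2^{\rm LP}$ by solving it over $\mathcal Q_\emptyset$. Start with $C=\emptyset$ and repeat these steps.

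1. While some $i\in J\setminus C$ has $y(E_i)\le1$, update $(C,y)$ by Lemma 4.
2. Find an integral minimizer $y^*$ of $c_C$ over the flow polytope $\mathcal Q_C$.
3. If $y^*(E_i)\ge1$ for all $i\in J\setminus C$, apply Lemma 5 and stop. Otherwise move $y$ along the segment towards $y^*$, up to the first point where $y(E_i)=1$ for some $i\in J\setminus C$.

After Step 1, all $i\in J\setminus C$ have $y(E_i)>1$. Hence $c_C(y^*)\le c_C(y)=F_C(y)$. During the move in Step 3, all these sums stay at least $1$. So $F_C=c_C$ along the move, and it does not increase. Thus $F_C(y)\le\operatorname{opt}(\mathcal P_2^{\rm LP})$ throughout. Each move is followed by a contraction, so there are at most $r+1$ rounds. Lemma 5 gives the stated bound.

Each round consists of flow decompositions and one LP with coefficients $0,\pm1$. It remains to bound the size of the entries of $y$. Choose the initial solution as a vertex in the variables $(y,z)$. It has a common denominator $\Delta$ that is the absolute value of a subdeterminant of a $0,\pm1$ matrix, so $\log\Delta$ is polynomial in $n+m$. Lemma 4 preserves this denominator.

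The index $i$ that stops a move has $y^*(E_i)=0$. If $g=y(E_i)$ before the move, the new point is $(y+(g-1)y^*)/g$. It has the common denominator $g\Delta\le n\Delta$. All denominators are therefore at most $n^r$ times the initial one, and the algorithm is strongly polynomial. ∎

**Proof of Theorem 2.** If $\mathcal P_3^{\rm LP}$ is infeasible, so is $\mathcal P_3$. Otherwise, run the same algorithm from an optimal solution of $\mathcal P_3^{\rm LP}$ in $\mathcal Q_\emptyset$. In Step 2, minimize over

$$
\{y\in\mathcal Q_C:\ \nu_C(y)\le k\}.\tag{2}
$$

The inequality $N_C(y)\le k$ is preserved by Lemma 4. It is also preserved by the moves, along which $N_C=\nu_C$. So the current point lies in (2) whenever Step 2 is reached.

The set (2) is again a flow polytope. Since only column $0$ is in use, the edges at the original inputs are exactly the surviving links. Supply all original inputs through one common arc of capacity $k-|C|$, and all other right vertices directly. Impose the degree bounds on the arcs entering the right vertices, and a unit demand at each left vertex. All bounds are integers, so an integral minimizer exists.

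Lemma 5 now returns a feasible $L$ with $|L|\le k$ and $w(L)\le\operatorname{opt}(\mathcal P_3^{\rm LP})$. The running time analysis is unchanged. ∎

## V. Necessity of separability and flatness

### A. A dichotomy

A particular system may have an exact relaxation without being separable. The converse statements therefore concern a source SCC placed in arbitrary surroundings.

**Definition 3 (Module).** A *module* consists of a strongly connected state digraph, called the *core*, a nonempty set of links into the core with nonnegative rational costs, and a set of edges from the core to further states, called *terminals*. Each of its inputs is marked *internal* or *external*.

Its feeding matrix $\Gamma$, separability and flatness are given by Definitions 1 and 2. Here the terminals are the outlets, the internal inputs are private, and the external inputs are shared.

A system is *built from* a family $\mathfrak F$ of modules if each source SCC, with its incident edges and links, is a copy of a member of $\mathfrak F$ whose internal inputs have no other links. The rest of the system is arbitrary, subject to Assumption 1.

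For example, the grouped input constraint describes the systems built from modules without external inputs.

**Theorem 3.** Let $\mathfrak F$ be any family of modules, and consider the systems built from it.

1. If all modules are separable, then $\mathcal P_2^{\rm LP}$ is always exact and $\mathcal P_2$ is strongly polynomially solvable. Otherwise $\mathcal P_2$ is NP-hard, and $\mathcal P_2^{\rm LP}$ is not always exact. For modules with unit costs, the same dichotomy holds for $\mathcal P_1$.
2. $\mathcal P_3^{\rm LP}$ is exact for all these systems and all $k$ if and only if all modules are flat.

When only the state patterns are prescribed, the dichotomy has a simple form.

**Corollary 2.** Let $\mathcal C$ be a set of strongly connected patterns. Consider all systems whose source SCCs have patterns in $\mathcal C$, with arbitrary inputs and costs. If every pattern in $\mathcal C$ is singular or fully indecomposable, then $\mathcal P_1$ and $\mathcal P_2$ are strongly polynomially solvable. Otherwise both are NP-hard.

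Thus $\mathcal P_1$ is NP-hard even if every source SCC is a cycle of length two.

### B. Proof of the dichotomy

*Sufficiency.* Let $X_i$ be a copy of a nonsingular module. Let $Z$ be the set of its external inputs that happen to be private in the system. The matrix $\Gamma_i$ arises from $\Gamma$ by deleting some rows, deleting the columns in $Z$, and replacing each other column $u$ by the entrywise minimum of the columns in $\{u\}\cup Z$. This preserves both the form $\alpha_u+\beta_t$ and equality of columns. So Theorems 1 and 2 apply.

*Padding.* Both constructions below use copies of one module, in which some terminals and external inputs are named. The unnamed ones are handled as follows.

- Give each unnamed terminal a self-loop.
- For each unnamed external input $u$, add a state $g_u$ and a unit-cost link $(u,g_u)$.
- Add a state $g_0$, and edges from one specified terminal $t^*$ to $g_0$ and to all $g_u$.

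Every full matching pairs $g_0^L$ with $(t^*)^R$, and hence each $g_u^L$ with $u$. Let $K$ be the number of these *forced links*. No full matching uses a link from an unnamed external input into a core. The matchings and fractional points described below are always completed by these forced edges and the self-loops of the unnamed terminals.

**Proof of necessity in Theorem 3, part 1.** Fix a non-separable module. Its core has a perfect matching $M$, all its link costs are positive, and its defect is positive.

*Step 1: two disjoint routes.* Suppose that

$$\Gamma(s,a)+\Gamma(t,b)=\Gamma(t,a)+\Gamma(s,b)$$

for all rows $s,t$ and columns $a,b$. Then the defect is zero. This is clear if no entry is finite. Otherwise, fix a finite $\Gamma(s,a)$ and take $\beta_t=\Gamma(t,a)$ and $\alpha_b=\Gamma(s,b)-\Gamma(s,a)$.

Hence there are $s\ne t$ and $a\ne b$ with

$$
c_s+c_t<\Gamma(t,a)+\Gamma(s,b),\qquad c_s:=\Gamma(s,a),\quad c_t:=\Gamma(t,b).\tag{3}
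$$

Exchanging $(s,a)$ with $(t,b)$ if necessary, assume $c_t<\Gamma(t,a)$. Since $\Gamma(t,a)\le\Gamma(t,0)$, the column $b$ is an external input, and $c_t$ is attained by a link from $b$.

Call links from $b$ *$b$-links*. Call links from $a$ or from internal inputs *$a$-links*; here $a=0$ is allowed. Let $\pi_s$ be a route to $s$ starting with an $a$-link of cost $c_s$. Let $\pi_t$ be a route to $t$ starting with a $b$-link of cost $c_t$.

These routes have different first and last vertices. If they met in the core, the first link of each would also feed the end of the other, contradicting (3). So they are vertex-disjoint.

Put $\lambda=(c_s-\Gamma(s,b))^+$. By (3) and $c_t<\Gamma(t,a)$, we have $c_t+\lambda<\Gamma(t,a)$. Let $\hat w=w+\lambda$ on $b$-links and $\hat w=w$ on $a$-links. For links of these two kinds,

$$
\begin{aligned}
e\text{ feeds }s&\ \Longrightarrow\ \hat w_e\ge c_s,\\
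e\text{ feeds }t&\ \Longrightarrow\ \hat w_e\ge c_t+\lambda,\ \text{ with equality only for }b\text{-links}.
\end{aligned}\tag{4}
$$

*Step 2: the system.* Take a 3-SAT formula, allowing repeated literals. By adding clauses $(v\vee v\vee\neg v)$ or $(v\vee\neg v\vee\neg v)$, arrange that each variable has equally many positive and negative occurrences. Let there be $p$ clauses, and put $q=3p/2$.

Make one copy of the module for each occurrence. The named vertices are $s$, $t$, $b$, and $a$ if $a\neq0$.

For a variable with $\ell$ occurrences of each sign, create inputs $b_1,\dots,b_\ell$ and states $t_1,\dots,t_\ell$. In its $j$th positive copy, identify $(b,t)$ with $(b_j,t_j)$. In its $j$th negative copy, identify $(b,t)$ with $(b_{j+1},t_j)$, with indices modulo $\ell$. Regard each copy as an edge between its $b$ and its $t$. The copies of the variable then form an even cycle, whose two perfect matchings are the positive copies and the negative copies. In total there are $q$ such $b$-inputs and $q$ such $t$-states.

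For each clause, let $s',s'',s'''$ be the $s$-terminals of its three copies. Add edges from $s'$ to each of $s',s'',s'''$. Finally, apply the padding with any $t$-state as $t^*$.

The source SCCs are exactly the cores. To check Assumption 1, take any truth assignment. Switch $M$ along $\pi_s$ in every copy, and along $\pi_t$ in the copies of true literals. This gives a full matching. The construction takes polynomial time. Put

$$\Theta=K+2p\,c_s+q\,c_t .$$

*Step 3: a satisfying assignment gives a feasible set of cost $\Theta$.* Switch along $\pi_t$ in the $q$ copies of true literals. In each clause, choose one true occurrence and match its $s$-terminal to $(s')^R$. Switch along $\pi_s$ in the other two copies. This is a full matching with a link into every core, and its links cost $\Theta$.

*Step 4: a feasible set of cost at most $\Theta$ gives a satisfying assignment.* Let $L$ be such a set, and take a full matching whose links lie in $L$. All $t$-states are matched by exit edges. So are at least two $s$-terminals of each clause.

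Lemma 2 assigns distinct feeding links of the matching to all $s$-terminals and $t$-states matched by exit edges. Denote these two sets of links by $L_s$ and $L_t$. Then $|L_s|\ge2p$ and $|L_t|=q$. By the padding, all of them are $a$-links or $b$-links. At most $q$ are $b$-links, since they belong to a matching. Therefore (4) gives

$$
w(L)-K\ \ge\ w(L_s\cup L_t)\ \ge\ \hat w(L_s)+\hat w(L_t)-\lambda q\ \ge\ 2p\,c_s+q\,c_t .
$$

Equality must hold throughout. As all costs are positive, $L$ consists of the forced links, $L_s$ and $L_t$, and $|L_s|=2p$. By (4), every link of $L_t$ is a $b$-link.

The copies containing a link of $L_t$ thus use distinct $b$-inputs and cover each $t$-state once. They form a perfect matching of every variable cycle. Declare their literals true; this is a consistent assignment.

Each clause has exactly two copies with a link of $L_s$. By Lemma 1, its third copy also contains a link of $L$, which must lie in $L_t$. So every clause is satisfied. This proves NP-hardness.

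*Step 5: the gap.* For any formula, use in each copy the vector

$$
M+\tfrac23\big((M\triangle\pi_s)-M\big)+\tfrac12\big((M\triangle\pi_t)-M\big).
$$

It is nonnegative because the routes are disjoint. Put $1/3$ on each of the three edges leaving each $(s')^R$. This defines $y\in\mathcal Q$ with $y(E_i)=7/6$ for every core. Hence

$$F(y)=K+3p\left(\tfrac23c_s+\tfrac12c_t\right)=\Theta .$$

For an unsatisfiable formula, Step 4 shows that the optimum of $\mathcal P_2$ exceeds $\Theta$. So the relaxation is not exact.

All added links have unit cost. The argument therefore applies to $\mathcal P_1$ when the module has unit costs. ∎

**Proof of necessity in Theorem 3, part 2.** A non-flat module is nonsingular. It has a terminal $t$ and an external input $b$ with $c:=\Gamma(t,b)<\Gamma(t,0)$. Let $w^{\min}$ be its least link cost, and put $\rho=c-w^{\min}\ge0$. Choose a rational $\eta$ with $0<\eta\le\Gamma(t,0)-c$.

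Take two copies, with named pairs $(b_1,t_1)$ and $(b_2,t_2)$. Add an input $b_3$, a state $t_3$ and an edge $t_1\to t_3$. Add the links $(b_2,t_1)$, $(b_3,t_2)$ and $(b_1,t_3)$ of cost $\rho$, and the link $(b_3,t_3)$ of cost $\rho+\eta$. Apply the padding with $t^*=t_1$. No full matching then uses the edge $t_1\to t_3$. Put

$$k=K+4,\qquad W=K+2w^{\min}+3\rho .$$

One full matching uses a cheapest route from $b_j$ to $t_j$ in both copies, together with $(b_3,t_3)$. It has $(N,F)=(K+3,W+\eta)$. Another uses the three added links of cost $\rho$ and perfect matchings of the cores. It has $(N,F)=(K+5,W)$. By convexity, their midpoint has $N\le k$ and $F\le W+\eta/2$.

Now let $L$ be feasible with $w(L)<W+\eta$, and take a full matching whose links lie in $L$. Each $t_j$ is served either by a direct link or, through Lemma 2, by a feeding link of its copy. Charge a direct link its cost, and a feeding link its cost minus $w^{\min}$. Since $L$ has a link into both cores, $w(L)$ is at least $K+2w^{\min}$ plus the three charges.

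Every charge is at least $\rho$. It is at least $\rho+\eta$ for $(b_3,t_3)$ and for a link from an internal input, so neither occurs. Hence $t_3$ is served by $(b_1,t_3)$. This forces $(b_2,t_1)$, and then $(b_3,t_2)$. With one link into each core, $|L|\ge K+5>k$.

The optimum of $\mathcal P_3$ is therefore at least $W+\eta$, and the relaxation is not exact. ∎

**Proof of Corollary 2.** The positive part follows from Corollary 1 and Theorem 1.

For the negative part, take a pattern on a state set $Y$ that has a perfect matching $M$ but is not fully indecomposable. Choose $x',v\in Y$ with no perfect matching between $Y^L\setminus\{x'^L\}$ and $Y^R\setminus\{v^R\}$. Let $(v^R,x^L)$ and $(v'^R,x'^L)$ be the edges of $M$ at $v^R$ and $x'^L$.

Form a module with external inputs $a,b$, unit-cost links $(a,x)$ and $(b,x')$, and edges $v\to s$ and $v'\to t$. Then $\Gamma(s,a)=\Gamma(t,b)=1$. A route from $b$ to $s$ would yield the excluded perfect matching, so $\Gamma(s,b)=\infty$. The module is not separable, and Theorem 3 applies. ∎

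## VI. Illustrative example

Consider six states with edges

$$
x_1\leftrightarrow x_2,\quad x_3\leftrightarrow x_4,\quad x_2\to x_5,\quad x_3\to x_5,\quad x_1\to x_6,\quad x_4\to x_6 .
$$

The links are $(u_1,x_1)$, $(u_2,x_2)$, $(u_1,x_3)$ and $(u_2,x_4)$, all of unit cost. The source SCCs are $X_1=\{x_1,x_2\}$ and $X_2=\{x_3,x_4\}$, and both inputs are shared. With rows $x_5,x_6$ and columns $0,u_1,u_2$,

$$
\Gamma_1=\begin{bmatrix}\infty&1&\infty\\ \infty&\infty&1\end{bmatrix},\qquad
\Gamma_2=\begin{bmatrix}\infty&\infty&1\\ \infty&1&\infty\end{bmatrix}.
$$

Neither SCC is separable. A full matching must feed $x_5$ and $x_6$ from different inputs, so both its links enter the same SCC. The optimum of $\mathcal P_1$ is therefore $3$. The midpoint of the two full matchings has $N=2$. So the relaxation is not exact, and its constraint matrix is not TU.

Now add self-loops at $x_1,\dots,x_4$. The new constraint matrix contains the old one as a submatrix, so it is still not TU. The system lies in none of the classes of [6], [7] listed in Remark 1. However, both source SCCs are now fully indecomposable. By Theorem 1, $\mathcal P_2^{\rm LP}$ is exact for every choice of nonnegative link costs. With unit costs, the optimum is $2$, attained by $\{(u_1,x_1),(u_2,x_4)\}$.

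## VII. Conclusions

The LP relaxations of [7] remain exact well beyond total unimodularity. Among conditions on individual source SCCs, separability is the exact boundary for the sparsest and minimum cost selections. This holds for LP exactness and, unless P = NP, for polynomial solvability. Flatness is the corresponding boundary for exactness of the cardinality-bounded LP.

One case is not settled here. Problem $\mathcal P_3$ is strongly polynomial for flat modules. It is NP-hard once a non-separable module is allowed, since it contains $\mathcal P_2$. For separable modules that are not flat, we have shown that its LP can fail, but we have not determined its complexity.
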